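# Mobile Energy Storage with Travel Times: Optimal Discretization and Limits of Relocation Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the relocation algorithms of Agwan, Qin, Poolla and Varaiya for power-limited mobile storage can be improved. Their approximate algorithm uses $z$ state-of-charge levels and has an error bound of order $1/z$ per period. We determine the optimal exponent for every fixed network with symmetric algebraic travel times, provided it has at least three buses, the storage lasts at least four periods, and travel is sufficiently cheap. If the travel times, measured in periods, have rank $\rho\ge1$ modulo the rationals, the best grid has worst-case error $z^{-1-1/\rho+o(1)}$ per period. A suitably spaced uniform grid attains this rate. No time-invariant grid beats it, even one chosen after seeing the prices. For the same networks, optimal relocation over $T$ periods takes time $T^{\rho+1+o(1)}$, and for $\rho\ge2$ the Strong Exponential Time Hypothesis excludes every exponent below $\rho$. When the network is part of the input, relocation is NP-hard even on a straight road with two price levels. Finally, a two-bus example shows that their exact algorithm can miss the optimum by an arbitrarily large factor.

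## I. Introduction

A battery on a truck can buy energy at one bus and sell it at another. If it is too small to affect prices, its best route depends only on the locational marginal prices (LMPs) and the transportation data. Agwan, Qin, Poolla and Varaiya [1] show that this route is a shortest path when the unit moves and charges instantly.

Their *general* storage model adds a power limit and deducts driving time from the time available for charging. For this model they propose two algorithms. The first enumerates $O(2^T)$ patterns of binding constraints and is intended to be exact. The second restricts the state of charge (SoC) to a grid, with an error bound linear in the grid step. No lower bound accompanies either algorithm.

The difficulty turns out to be arithmetic. Each trip shifts the attainable SoC by an amount proportional to its duration. The number of levels that an algorithm must distinguish therefore depends on the rational relations among the travel times.

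### A. Contribution and paper organization

We summarize these relations by one integer, the *rank* $\rho$ of the network. The first two results concern a fixed network with symmetric algebraic travel times and $\rho\ge1$. Their lower bounds also need three buses, four periods of storage and sufficiently cheap travel. They hold for **every** such network, with only the prices and the horizon chosen adversarially.

1. The optimal discretization error with $z$ levels is $z^{-1-1/\rho+o(1)}$ per period (Theorem 1). This uses no complexity hypothesis. The linear rate of [1] can thus be improved on each such network, but no better exponent holds for all of them.
2. Error $T^{-\nu}$ per period is achievable in time $T^{\psi+1+o(1)}$, where $\psi=\min\{\rho,\nu\rho/(\rho+1)\}$. When $\psi>1$, the Strong Exponential Time Hypothesis (SETH) excludes exponents below $\psi$ (Theorem 2). A factor of $T$ remains between these bounds.
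3. When the $n$ buses are part of the input, relocation is NP-hard. Under the Exponential Time Hypothesis (ETH) it needs time $n^{\Omega(T)}$, so no algorithm with running time $2^T\mathrm{poly}(n)$ is exact. With travel costs, even deciding whether a profit is possible is NP-hard (Theorem 3 and Corollary 2).

Section II gives the model. Sections III, IV and V treat discretization, long horizons and short horizons. Section VI gives illustrations, and Section VII concludes. Proofs are in the appendices.

### B. Related literature

Mobile storage is commonly scheduled by mixed-integer programming or heuristics [2], [3]. We know of no earlier lower bound for the single-unit model of [1], and of no improvement on its convergence rate. For stationary storage, discretization errors are bounded in [4] and measured in [5], and convexity allows exact methods without a grid [6]. Route choice destroys this convexity.

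The closest theory concerns inventory models. Lemma 1 uses the extreme-point argument of lot-sizing [7]. Lot-sizing and warehouse problems are NP-hard with fixed charges and time-varying bounds [8], [9], while lot-sizing with linear costs and $R$ distinct capacities is solvable in time $O(T^{R+2})$ [10]. Our exact algorithm is of this familiar kind. Our lower bounds for a fixed network must work with linear prices alone, since its capacities and travel costs cannot be chosen.

We borrow several other ideas. Frank and Tardos [11] use simultaneous Diophantine approximation to simplify optimization data. Measuring trades against a reference price is standard in storage control [12]. Theorem 2 rests on the Subset Sum lower bound of [13] and on splitting numbers into digit vectors, as for Vector Subset Sum in [14]. Encoding sums by layered paths appears in [15], and $n^{\Omega(k)}$ bounds for sums of $k$ numbers go back to [16].

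## II. Modelling Storage, Prices, and Transportation

### A. Notations

We write $[n]=\{1,\dots,n\}$. For a real number $y$, $\|y\|$ is its distance to the nearest integer. For a vector $x$, $|x|$ is its maximum norm. In results about a fixed network, constants may depend on the network, the storage parameters, the price cap, and the exponents $\eta$ and $\nu$.

### B. Mobile energy storage

We use the general model of [1] for one price-taking unit, with units chosen so that the period length and the power rating equal one. The energy capacity is $\bar s>0$, and travel costs $\kappa\ge0$ per unit of time. The travel time matrix $D$ is symmetric, with $D_{ii}=0$ and $0<D_{ij}\le1$ for $i\ne j$. A unit that leaves bus $i$ for bus $j$ can first trade at most

$$c_{ij}=1-D_{ij}$$

at bus $i$ in that period. Prices satisfy $0\le\lambda_i(t)\le\Lambda$.

A *plan* consists of a route $i(1),\dots,i(T)$ and levels $s(1),\dots,s(T+1)\in[0,\bar s]$. We set $i(1)=1$, $s(1)=0$, $i(T+1)=i(T)$ and $u(t)=s(t+1)-s(t)$. The relocation problem is

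$$V=\max\ -\sum_{t=1}^T\Big(\lambda_{i(t)}(t)\,u(t)+\kappa D_{i(t)i(t+1)}\Big)\quad\text{s.t. } |u(t)|\le c_{i(t)i(t+1)}. \tag{1}$$

We call the objective the *profit*, and its price term the *revenue*.

This is the problem solved in [1, Appendix C]. If the power rating is proportional to capacity, a route's optimal revenue equals $\bar s$ times its marginal value. In that case (1) is also the objective of [1, Algorithm 1].

**Remark 1 (Prices are LMPs).** Every price array arises from economic dispatch. Take a path network with unit line limits and generation costs $g^2/2$. Send one unit along each line toward the higher price, and choose net loads so that $g_i=\lambda_i(t)$ balances each bus. The optimality conditions then hold, with price differences as line multipliers.

### C. Transportation model

**Definition 1 (Rank).** The rank of the network is

$$\rho=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}\big(\{1\}\cup\{D_{ij}\}\big)-1.$$

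Thus $0\le\rho\le\binom n2$. We fix pairs of buses $\pi_1,\dots,\pi_\rho$ whose limits $\alpha_l=c_{\pi_l}$, together with $1$, form a basis of this span.

**Assumption 1 (Fixed network).** The travel times are real algebraic numbers with $\rho\ge1$, and $\bar s,\kappa,\Lambda$ are rational.

Straight-line travel at a rational speed between points with rational coordinates gives algebraic travel times. The case study of [1] uses straight-line distances.

**Assumption 2 (Useful mobility).** With $d=\min_{i\ne j}D_{ij}$, we have $n\ge3$, $\bar s\ge4$ and $\kappa<d^2\Lambda/14$.

The triangle inequality is not required.

## III. Optimal Discretization

A *grid* is a finite set $G\subset[0,\bar s]$ containing $0$. It need not be uniform, but it is the same in all periods. Let $V_G$ be the value of (1) when every $s(t)$ must lie in $G$. We begin with two standard facts.

**Lemma 1 (Levels and dynamic programming).**

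(a) *For a fixed route and any nonnegative limits $|u(t)|\le c_t$, some optimal operation has every level equal to $0$ or $\bar s$, plus a signed sum of at most $T$ of the limits.*

(b) *Given a sorted grid $G$, a plan attaining $V_G$ can be found in $O(n^2T|G|)$ arithmetic operations and comparisons.*

By (a), one finite grid is exact for all prices when $\rho=0$. Our main result treats positive rank.

**Theorem 1 (Optimal discretization error).** *Let Assumption 1 hold and let $\eta>0$.*

(a) *For every $z\ge1$ there is a uniform grid $G=\{0,h,2h,\dots\}$ with at most $z$ levels such that, for all horizons and prices,*

$$V-V_G=O\big(T\,z^{-1-1/\rho+\eta}\big).$$

(b) *Let Assumption 2 also hold. For every $z\ge1$ there are a horizon $T=O(z^{1+1/\rho})$ and prices such that every grid $G$ with at most $z$ levels satisfies*

$$V-V_G=\Omega\big(T\,z^{-1-1/\rho-\eta}\big).$$

Part (a) changes only the step of the grid in [1], and leaves a sliver of capacity unused. The step is chosen so that all limits $c_{ij}$ are unusually close to multiples of it.

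The exponent in (b) has a simple explanation. Within $O(N)$ periods, prices can steer the unit to any of $N^\rho$ levels spaced roughly $N^{-\rho}$ apart. A grid with $z\le N^\rho/2$ levels misses half of them, and so loses roughly $N^{-\rho}$ every $N$ periods. The main work is to show that prices can do this steering on an arbitrary network with a bounded battery.

There are networks of every rank. For example, place buses on a line at $0,\sqrt{p_1}/p_\rho,\dots,\sqrt{p_\rho}/p_\rho$ for primes $p_1<\dots<p_\rho$. Hence no bound $O(Tz^{-1-\eta})$ with fixed $\eta>0$ holds on all networks, even with a network-dependent constant.

## IV. Optimal Relocation over Long Horizons

Theorem 1 leaves open whether a method without a grid could be much faster. We now fix the network and take as input $T$ and the prices, written in binary with $O(\log T)$ digits each. For rational $\nu>0$, define

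$$\psi(\nu)=\min\Big\{\rho,\ \frac{\nu\rho}{\rho+1}\Big\}.$$

**Theorem 2 (Time and accuracy).** *Let Assumption 1 hold and let $\eta>0$.*

(a) *An optimal plan can be found in time $O(T^{\rho+1+\eta})$. A plan with profit at least $V-T^{1-\nu}$ can be found in time $O(T^{\psi(\nu)+1+\eta})$.*

(b) *Let Assumption 2 and SETH also hold, and let $\psi(\nu)>1$. Then no algorithm estimates $V$ within $T^{1-\nu}$ in time $O(T^{\psi(\nu)-\eta})$. In particular, if $\rho\ge2$, no exact algorithm runs in time $O(T^{\rho-\eta})$.*

For the same accuracy, the bounds in [1] give time $O(T^{2\nu+1})$. Under SETH, the algorithms in (a) are within a factor $T^{1+o(1)}$ of the best possible, for each network and accuracy covered by (b).

## V. Optimal Relocation over Short Horizons

### A. Enumeration of binding constraints

Algorithm 1 of [1] guesses which periods are energy constrained and which are power constrained. For each guess it computes one shortest path, and it keeps that path only if its true binding pattern matches the guess. However, a path that fails this test can displace the optimal one.

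*Example 1: "the shortest path hides the best route."* Let $0<\omega<1/4$, $n=2$, $T=3$, $\kappa=0$, $c_{12}=\omega$ and $\bar s=2\omega$. Let the power rating be proportional to capacity, and take

$$\lambda_1=(3,\ 1,\ 1+2\omega),\qquad \lambda_2=(3,\ 2+\omega,\ 2).$$

Route $(1,1,2)$ earns $\omega$, route $(1,1,1)$ earns $4\omega^2$, and the other two routes earn nothing. Each route has a unique optimal operation, with one binding constraint per period, and these constraints are linearly independent.

The optimal route $(1,1,2)$ has the pattern (energy, power, energy). Under that guess, the edge weights of [1] give route $(1,i,j)$ the length $-c_{ij}|\lambda_j(3)-\lambda_i(2)|$. This is $-\omega$ for the optimal route and $-2\omega$ for $(1,1,1)$. The optimal route is therefore not selected under its own pattern, and it is inadmissible under every other pattern. The algorithm obtains at most a fraction $4\omega$ of the optimum.

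### B. Marginal value with an optimized route

The next construction shows that this failure has no efficient repair. Write $V(\bar s)$ for the value of (1) as a function of energy capacity, with the power rating held fixed.

**Theorem 3 (Sumsets in the value of storage).** *Let $T\ge4$ be even, let $A_2,\dots,A_{T-1}$ be nonempty sets of integers in $[0,M]$, and let $S=A_2+\dots+A_{T-1}$. In polynomial time one can construct an instance with $2+\sum_t|A_t|$ buses at rational points of a line, prices in $\{0,1\}$ and $\kappa=0$, and rationals $s_0,V_0$ and $\delta>0$, such that*

$$V(s_0+\delta y)=V_0+\frac\delta2\big(y-\operatorname{dist}(y,S)\big)\qquad\text{for } -1\le y\le (T-2)M+1.$$

For a fixed route, the value is concave in $\bar s$, so the marginal value never increases. With an optimized route it can behave very differently.

**Corollary 1 (Oscillating marginal value).** *For even $T\ge4$ and $N\ge2$, there is such an instance with $(T-2)N+2$ buses whose marginal value $V'(\bar s)$ jumps from zero to the full price spread at least $N^{T-2}-1$ times.*

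### C. Hardness of optimal relocation

**Corollary 2 (Hardness).** *Consider instances with buses at rational points of a line.*

(a) *Computing $V$ is NP-hard, even with prices in $\{0,1\}$ and $\kappa=0$.*

(b) *Under ETH there is $b>0$ such that, for every sufficiently large even $T$, the problem in (a) cannot be solved in time $n^{bT}$ times a polynomial in the bit length of the numbers.*

(c) *With prices in $\{0,1\}$ and $\kappa$ part of the input, deciding whether $V>0$ is NP-hard. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees a positive fraction of $V$.*

(d) *With three price levels, finding an optimal route is NP-hard even when the binding pattern is known. Specifically, one may promise that every optimal route has a unique optimal operation, which is power constrained exactly in periods $1,\dots,T-2$ and energy constrained exactly in the last two.*

By (b), enumerating all $n^{T-1}$ routes is optimal under ETH, up to a constant factor in the exponent. By (c), the additive guarantee in [1] cannot be replaced by a relative one unless $\mathrm P=\mathrm{NP}$.

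## VI. Illustrations

We use hourly periods and straight-line travel at 50 miles per hour, as in [1]. Both vehicles in its base case store more than four hours of rated output.

### A. Choosing the grid step

Place three buses at the corners of a right isosceles triangle with 25-mile legs. The travel times are $1/2$, $1/2$ and $\sqrt2/2$, so $\rho=1$. Under Assumption 2, the optimal error per period is $z^{-2+o(1)}$.

The limit on the long side is $1-\sqrt2/2\approx0.292893$. A grid of step $1/140$ forfeits about $3.6\times10^{-5}$ of this limit. The finer step $1/150$ forfeits about $6.2\times10^{-3}$.

### B. Four buses of full rank

Place buses at $(0,0)$, $(5,5)$, $(15,10)$ and $(10,25)$, in miles. The travel times are $\sqrt k/10$ for $k=2,5,10,13,17,29$. Square roots of distinct squarefree integers are rationally independent, so $\rho=6$. Under Assumption 2, the optimal error per period is $z^{-7/6+o(1)}$. If SETH also holds, the time exponent of exact relocation lies between $6$ and $7$.

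These rates are asymptotic and concern worst-case prices. Their constants come from Schmidt's theorem and are in general ineffective.

## VII. Conclusion

Under Assumptions 1 and 2, the rank of the travel times determines the optimal discretization exponent for mobile storage. Under SETH, it also determines the running-time exponent to within one in the range of Theorem 2. When the network is part of the input, neither a short horizon nor knowledge of the binding constraints makes exact relocation easy. Closing the factor $T$ in Theorem 2 remains open.

## Appendix A. Steering Mobile Storage with Prices

Assumptions 1 and 2 hold throughout this appendix. Multiplying all prices and $\kappa$ by a fixed integer scales all profits by that integer. Since $\Lambda>14\kappa/d^2$, we may therefore assume $\Lambda\ge14(\kappa+3)/d^2$. Put

$$W=\frac{\kappa+3}{d},\qquad \overline W=\frac{5W}{d},\qquad \theta=\overline W+2W,$$

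so that $\theta\ge1$ and $2\theta\le\Lambda$.

The *surplus* of a plan over an interval of periods is

$$-\sum_t\Big((\lambda_{i(t)}(t)-\theta)\,u(t)+\kappa D_{i(t)i(t+1)}\Big).$$

Over the whole horizon, profit equals surplus minus $\theta s(T+1)$.

### 1) Scripts

A *script* consists of two walks $\mathsf a,\mathsf b$ on the buses, over the same periods, which start and end at bus 1. Each walk has a sign in each period: $+$ for charging or $-$ for discharging. The signs agree whenever the walks begin a period at the same bus. The periods are divided into blocks of two kinds:

- An *idle block* is one period in which neither walk moves.
- A *move block* is three periods containing exactly one move, made by one of the walks in the middle period.

A route *obeys* the script if each of its steps $(i(t),i(t+1))$ is the step of one of the walks in that period. Its *nominal operation* is $\hat u(t)=\sigma(t)c_{i(t)i(t+1)}$, where $\sigma(t)$ is that walk's sign. Its *balance* is $\sum_t\hat u(t)$.

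**Lemma 2 (Prices enforce scripts).** *For every script there are prices in $[0,2\theta]$ and a number $R$ such that the following hold for feasible plans, whatever the initial bus and SoC.*

(a) *An obeying route has surplus at most $R-\sum_t|u(t)-\hat u(t)|$, and exactly $R$ if $u=\hat u$.*

(b) *Every other route has surplus at most $R-1$.*

*Proof.* Give a bus occupied by a walk with sign $\sigma$ the price $\theta-\sigma w$, with a weight $w\in[1,\theta]$ specified below. Give all other buses price $\theta$ and weight $0$.

The surplus of a step from $i$ to $j$ is at most its *reward* $wc_{ij}-\kappa D_{ij}$. On an obeying route the shortfall is exactly $w|u-\hat u|\ge|u-\hat u|$. It thus suffices to show that, in each block, all obeying routes have the same reward and all others have at least $1$ less.

In an idle block, use weight $\overline W$. In a move block, let one walk move from $p$ to $p'$ while the other rests at $r$. The resting walk has weights $(\overline W,W,\overline W)$. The moving walk has the following weights.

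| Case | First period | Middle period | Third period |
|---|---|---|---|
| $r=p$ | $\overline W$ | $W$ | $\overline W+(W+\kappa)D_{pp'}$ |
| $r=p'$ | $\overline W+(W+\kappa)D_{pp'}$ | $W$ | $\overline W$ |
| $r\notin\{p,p'\}$ | $\overline W+W-\kappa-3+(1+\kappa)D_{pp'}$ | $1$ | $\overline W+\kappa+2$ |

The weights agree at shared buses, and those in the first and third periods lie in $[\overline W,\overline W+2W]$. In each case, both walks have total reward $2\overline W+W$.

Suppose a route moves, or is at an unoccupied bus, in an idle block or in the first or third period of a move block. Its reward in that period is at most $(\overline W+2W)(1-d)\le\overline W-3W$. In an idle block it loses at least $3W$. In a move block its total is at most

$$(\overline W-3W)+W+(\overline W+2W)=2\overline W,$$

so it loses at least $W\ge1$.

The only other way to disobey is to switch walks in the middle period when $r\notin\{p,p'\}$. Switching from $p$ to $r$ earns at most $(\overline W+W-2)+1+\overline W$. Switching from $r$ to $p'$ earns at most $\overline W+W(1-d)+\overline W+\kappa+2$. Both bounds equal $2\overline W+W-1$. ∎

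### 2) Adding a vector to the state of charge

**Lemma 3 (Choice scripts).** *For $x\in\mathbb Z^\rho$ and $x'\in\{0,x\}$, there is a script $F(x,x')$ of length $L=O(1+|x|)$ with the following properties.*

(a) *Every obeying route has balance congruent modulo $2$ to $L+2x\cdot\alpha$ or to $L+2x'\cdot\alpha$.*

(b) *For either choice and every initial SoC in $[0,2)$, some obeying route makes that choice, and its nominal operation keeps the SoC in $[0,4]$ and ends in $[0,2)$.*

*Proof.* The script has a main part and a six-period final part.

*Moves of the main part.* First $\mathsf a$ moves from bus 1 to bus 2 with sign $+$. Then, for each $l\in[\rho]$, we do the following.

1. Make at most two moves, with sign $+$, that put $\mathsf a$ on the pair $\pi_l$ and $\mathsf b$ off it without the walks meeting. If $\mathsf b$ is already off $\pi_l$, only $\mathsf a$ may need to move. Otherwise, put $\mathsf a$ on the other bus of $\pi_l$ and then move $\mathsf b$ to a third bus.
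2. Let $\mathsf a$ cross $\pi_l$ exactly $2|x_l|$ times, each time with the sign of $x_l$.
3. Undo the moves of step 1 in reverse order, with sign $-$.

Repeat these steps with the walks exchanged and $x'$ in place of $x$. Finally $\mathsf a$ returns to bus 1 with sign $-$.

The walks are apart between the first and last moves, so an obeying route follows one walk throughout. Each walk makes an even number of moves. By symmetry of $D$, the contributions of all moves outside step 2 cancel. Every resting period contributes $\pm1$. This gives (a) for the main part, whatever the resting signs are.

*Resting signs.* Let $y$ be a walk's nominal net charge so far. In a resting period, use $+$ if $y<1$ and $-$ otherwise. This exchanges the intervals $[0,1)$ and $[1,2)$. By inserting at most one idle block before each move block, we arrange that the mover has $y\in[0,1)$ just before a $+$ move and $y\in[1,2)$ just before a $-$ move. Since a move has limit less than $1$, both walks keep $y\in[0,2)$. Their signs agree up to and including the period of the first move.

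The signs must agree again in the third period of the last move block, where we modify the rule. At the start of that period, the congruence above gives $y_{\mathsf b}=y_{\mathsf a}$ if $x'=x$, and $y_{\mathsf b}\in\{0,1\}$ if $x'=0$.

- If $y_{\mathsf a}<1$, both values lie in $[0,1]$. Use the common sign $+$ and append an idle block with sign $-$.
- If $y_{\mathsf a}\ge1$, first deal with the case $y_{\mathsf b}=0$ by reversing the sign of $\mathsf b$ in the preceding period. The walks began that period apart, and the reversal makes $y_{\mathsf b}=2$. Now both values lie in $[1,2]$. Use the common sign $-$.

In both cases $y$ stays in $[0,2]$ and ends in $[0,1]$. An SoC starting in $[0,2)$ therefore stays in $[0,4)$ and ends in $[0,3)$.

*Final part.* Append two move blocks in which $\mathsf a$ goes to bus 2 and returns. With $c=c_{12}$, use the following signs.

| Walk | Signs | Net charge after each period |
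|---|---|---|
| $\mathsf a$ | $+,-,+,-,+,-$ | $1,\ 1-c,\ 2-c,\ 1-c,\ 1,\ 0$ |
| $\mathsf b$ | $+,-,-,+,-,-$ | $1,\ 0,\ -1,\ 0,\ -1,\ -2$ |

The signs agree in periods 1, 2 and 6, as required. The length and both balances are even, so (a) is preserved. Follow $\mathsf a$ if the SoC is below $2$, and follow $\mathsf b$ otherwise. This gives (b). ∎

A *program* is a concatenation of choice scripts, followed by one idle block with sign $-$ if the concatenation has odd length. An obeying route selects one vector in each choice script. Lemma 3 gives two properties.

- **(P1)** After each choice script, and at the end, the nominal net charge is congruent modulo $1$ to $2X\cdot\alpha$, where $X$ is the sum of the vectors selected so far.
- **(P2)** If some selection sums to zero, then some obeying route has a feasible nominal operation that starts and ends empty. We call such a program *solvable*.

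For (P2), the SoC after the last choice script lies in $[0,2)$ and is congruent modulo $2$ to the length so far. It is therefore $0$ for even length and $1$ for odd length, and in the second case the extra block empties the storage.

### 3) Making losses accumulate

Take $K$ programs, priced by Lemma 2, with values $R_1,\dots,R_K$. After each, insert a *separator*: $\lceil\bar s\rceil$ periods with price $\theta-1$ at all buses, then $\lceil\bar s\rceil$ periods with price $\theta+1$. The horizon may be padded at the end with periods of price $\theta$. Put $R^*=\sum_k(R_k+2\bar s)$.

Given a plan, let $s_k^{\rm in}$ and $s_k^{\rm out}$ be its levels at the start and end of program $k$. Define $\ell_k=1$ if the route disobeys that program. Otherwise define

$$\ell_k=s_k^{\rm in}+s_k^{\rm out}+\sum_{t\text{ in program }k}|u(t)-\hat u(t)|.$$

**Lemma 4 (Accumulation).** *Every plan has profit at most $R^*-\sum_k\ell_k$. If all programs are solvable, then $V=R^*$. If the route obeys program $k$, then $\ell_k$ is at least the absolute value of its balance, and at least the distance at any time in the program between the SoC and the nominal net charge.*

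*Proof.* Suppose a separator starts at level $s$, is at $s'$ halfway, and ends at $s''$. Its surplus is at most $(s'-s)+(s'-s'')\le2\bar s-s-s''$. Padding has surplus at most zero. Add these bounds to those of Lemma 2, and use $s_1^{\rm in}=0$ and the fact that profit is at most total surplus. This proves the first claim.

For the second claim, use (P2) in each program, and fill and empty the storage at bus 1 in each separator. The last claim follows from the triangle inequality. ∎

## Appendix B. Proofs for Section III

We use two results on Diophantine approximation. Dirichlet's theorem states that, for each integer $H\ge1$, some integer $1\le q\le H^\rho$ satisfies $\max_l\|q\alpha_l\|\le1/H$.

Schmidt's theorem [17] applies to real algebraic $\alpha_1,\dots,\alpha_\rho$ that are rationally independent together with $1$. It states that for each $\eta>0$ there is $\gamma>0$ such that

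$$\|x\cdot\alpha\|\ge\gamma|x|^{-\rho-\eta}\quad\text{for all } x\in\mathbb Z^\rho\setminus\{0\}, \tag{2}$$

$$\max_l\|q\alpha_l\|\ge\gamma q^{-1/\rho-\eta}\quad\text{for all integers } q\ge1. \tag{3}$$

Fix a positive integer $Q$ such that $Q\bar s$ is an integer and each $Qc_{ij}$ is an integer combination of $1,\alpha_1,\dots,\alpha_\rho$.

### Proof for Lemma 1

(a) Choose an optimal vertex of the linear program in the levels $s(t)$. Link times $t$ and $t+1$ when $|u(t)|=c_t$. Each maximal linked run contains a level equal to $0$ or $\bar s$. Otherwise the whole run could be shifted slightly in both directions, which is impossible at a vertex. The claim follows.

(b) The optimal profit from period $t$ onward satisfies

$$J_t(i,s)=\lambda_i(t)s+\max_j\Big(-\kappa D_{ij}+\max_{s'\in G,\ |s'-s|\le c_{ij}}\big(J_{t+1}(j,s')-\lambda_i(t)s'\big)\Big),$$

with $J_{T+1}=0$ and with $j=i$ when $t=T$. For fixed $t,i,j$, the inner maximum is over a window whose ends increase with $s$. A monotone queue computes all these maxima in $O(|G|)$ operations. ∎

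### Proof for Theorem 1(a)

For bounded $z$, the grid $\{0\}$ suffices because $V\le\Lambda T$. For large $z$, apply Dirichlet's theorem with

$$H=\Big\lfloor\big((z-1)/(Q\bar s)\big)^{1/\rho}\Big\rfloor.$$

Inequality (3), with exponent $\eta'=\eta/\rho$, shows that the resulting $q$ satisfies $q\ge(\gamma H)^{\rho/(1+\eta)}=\Omega(z^{1-\eta})$.

Let $c'_{ij}$ be the multiple of $1/(qQ)$ nearest to $c_{ij}$. Since $\|qQc_{ij}\|=O(1/H)$,

$$\xi:=\max_{i,j}|c'_{ij}-c_{ij}|=O\Big(\frac1{qH}\Big)=O\big(z^{-1-1/\rho+\eta}\big).$$

Let $c_{\min}$ be the least positive $c_{ij}$, and put $\beta=1-\xi/c_{\min}$, which is positive for large $z$. Then $\beta c_{ij}\le c'_{ij}$ and $\beta c'_{ij}\le c_{ij}$ for all $i,j$. This includes the case $c_{ij}=0$, where $c'_{ij}=0$. Take

$$h=\frac{\beta}{qQ},\qquad G=\{0,h,\dots,qQ\bar s\,h\}.$$

This grid has $qQ\bar s+1\le z$ levels.

Consider an optimal plan with levels $s$ and revenue $\Pi\in[0,\Lambda T]$. The levels $\beta s$ are feasible on the same route for the limits $c'$. By Lemma 1(a), that route has levels $s'$ that are feasible for $c'$, are multiples of $1/(qQ)$, and earn revenue at least $\beta\Pi$.

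The levels $\beta s'$ lie in $G$, are feasible for $c$, and earn at least $\beta^2\Pi$. The travel cost is unchanged. Hence

$$V-V_G\le(1-\beta^2)\Lambda T\le 2\xi\Lambda T/c_{\min}.\qquad∎$$

### Proof for Theorem 1(b)

Let $N=\lceil(2z)^{1/\rho}\rceil$. For each $x\in\{0,\dots,N-1\}^\rho$, form the program consisting of $F(x,x)$ followed by $F(-x,-x)$. These programs are solvable and have length $O(N)$. Join them as in Lemma 4. Then $T=O(N^{\rho+1})$ and $V=R^*$.

By (2), the $N^\rho$ points $2x\cdot\alpha$ are pairwise at distance at least $\mu=\gamma(2N)^{-\rho-\eta}$ modulo $1$. In particular, $\mu\le1/2$.

Let $G$ be any grid with at most $z$ levels. Each level is at distance less than $\mu/2$, modulo $1$, from at most one of these points. So at least $N^\rho-z\ge N^\rho/2$ vectors $x$ satisfy

$$\|g-2x\cdot\alpha\|\ge\mu/2\qquad\text{for all } g\in G.$$

Consider a plan with levels in $G$, and the program of such a vector. If the route disobeys it, then $\ell_k=1$. If the route obeys it, then (P1) shows that the SoC after $F(x,x)$ differs from the nominal net charge by at least $\mu/2$. In both cases $\ell_k\ge\mu/2$. Lemma 4 gives

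$$\frac{V-V_G}{T}\ge\frac{N^\rho\mu}{4T}=\Omega\big(N^{-\rho-1-\eta}\big)=\Omega\big(z^{-1-1/\rho-\eta}\big).\qquad∎$$

## Appendix C. Proofs for Section IV

All numbers below lie in a fixed real number field and have coordinates of $O(\log T)$ bits. Arithmetic and exact comparisons therefore take time polylogarithmic in $T$.

### Proof for Theorem 2(a)

By Lemma 1(a), some optimal plan uses only levels $(p+x\cdot\alpha)/Q$ with $p\in\mathbb Z$, $x\in\mathbb Z^\rho$ and $|x|=O(T)$. For each $x$, only $O(1)$ values of $p$ give a level in $[0,\bar s]$. Sort these $O(T^\rho)$ levels and apply Lemma 1(b). This proves the exact bound and covers $\nu\ge\rho+1$.

For smaller $\nu$, use the grid of Theorem 1(a) with $z=\lceil T^{\psi(\nu)+\eta/2}\rceil$. The integer $q$ is found by trying $O(z)$ candidates. Since $\psi(\nu)(1+1/\rho)=\nu$, Theorem 1(a) with a sufficiently small exponent slack bounds the loss by $T^{1-\nu}$ for large $T$. Lemma 1(b) gives the running time. Bounded horizons are solved exactly. ∎

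### Proof for Theorem 2(b)

We use the following theorem [13]. Under SETH, for every $\varepsilon>0$ there is $\delta>0$ such that Subset Sum with $m$ positive integers and target $U$ cannot be solved in time $O(U^{1-\varepsilon}2^{\delta m})$.

We may assume $\nu\le\rho+1$, since greater accuracy only makes the task harder. We may also decrease $\eta$ so that $\psi(\nu)-\eta>1$.

*Encoding.* Given integers $v_1,\dots,v_m\le U$, put $N=\lfloor U^{1/\rho}\rfloor+1$. Let $x_j\in\{0,\dots,N-1\}^\rho$ be the base-$N$ digit vector of $v_j$, and let $x_0$ be that of $U$. With $\mathbf e_l$ the $l$-th unit vector, form one program from:

- the scripts $F(x_j,0)$ for $j\in[m]$;
- $m$ copies of the carry script $F(\mathbf e_{l+1}-N\mathbf e_l,0)$ for each $l\in[\rho-1]$;
- the script $F(-x_0,-x_0)$.

The map $x\mapsto\sum_l x_lN^{l-1}$ sends digit vectors to their numbers and carry vectors to zero. A selection with sum zero therefore gives a subset with sum $U$. Conversely, adding the numbers of such a subset produces a carry of at most $m$ at each position, and these carries complete a selection with sum zero. So the program is solvable exactly for yes-instances.

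In a no-instance, every selection has a sum $X\ne0$ with $|X|=O(mN)$. By (P1) and (2), every obeying route then has absolute balance $\Omega((mN)^{-\rho-\eta'})$, for any fixed $\eta'>0$.

*Amplification.* The program and its separator have total length $L=O(mN)$. For a large constant $C$, let

$$T=\big\lceil C\,(mN)^{(\rho+1+\eta')/\nu}\big\rceil\ge L.$$

Join $\lfloor T/L\rfloor$ copies and pad to $T$ periods. By Lemma 4, $V=R^*$ in a yes-instance. In a no-instance,

$$R^*-V=\Omega\big(T(mN)^{-\rho-1-\eta'}\big)=\Omega\big(C^\nu T^{1-\nu}\big).$$

For large $C$ this exceeds $4T^{1-\nu}$, even after undoing the scaling of Appendix A.

Round the prices down to $O(\log T)$ binary digits, with error at most $T^{-\nu}$. Every profit changes by at most $T^{1-\nu}$. An estimate of the rounded instance's value within $T^{1-\nu}$ therefore decides the Subset Sum instance.

*Running time.* Writing the instance takes time $T\log^{O(1)}T$. An estimator with time $O(T^{\psi(\nu)-\eta})$ would thus solve Subset Sum in time $O((mN)^f)$, where

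$$f=(\rho+1+\eta')\Big(\frac{\rho}{\rho+1}-\frac\eta\nu\Big).$$

For small $\eta'$ we have $f<\rho$. The time is then $O(m^fU^{f/\rho})$, contradicting [13]. ∎

## Appendix D. Proofs for Section V

### Proof for Theorem 3

*Construction.* Put $A_1=A_T=\{0\}$, $\sigma_t=(-1)^{t+1}$, and

$$\tau=\frac1{8T^2},\qquad \delta=\frac{\tau}{2((T-2)M+1)},\qquad s_0=1-\tau.$$

Let $d_1=d_{T-1}=2\tau$, and let $d_t=3\tau$ for $1<t<T-1$. For each $t\in[T]$ and $a\in A_t$, place a bus of *layer* $t$ at position

$$d_1+\dots+d_{t-1}+\sigma_t\delta a/2.$$

The layers occur in order along a road of length $\ell=(3T-5)\tau<3/(8T)$. The unit starts in layer 1.

In an odd period $t$, layer $t$ has price 0 and all other buses have price 1. In an even period $t$, layer $t$ has price 1 and all other buses have price 0. Over the stated range of $y$, the capacity $\bar s=s_0+\delta y$ lies in $[1-3\tau/2,\,1-\tau/2]$.

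*Layered routes.* Call a route *layered* if it is in layer $t$ in every period $t$, say at the bus of $a_t\in A_t$. Its limits $c_t$ satisfy

$$\sigma_tc_t=\sigma_t(1-d_t)+\delta(a_t+a_{t+1})/2\qquad(t<T).$$

Alternately charging and discharging at full power gives the SoC $Y_t=\sum_{r\le t}\sigma_rc_r$ after period $t$. For $t\le T-2$, this lies in $[1-2\tau,1-3\tau/2)$ when $t$ is odd and in $[\tau,3\tau/2)$ when $t$ is even. These levels lie strictly between $0$ and $\bar s$. Moreover,

$$B:=Y_{T-1}=s_0+\delta\sum_ta_t.$$

Let $E=c_2+c_4+\dots+c_{T-2}$. The limits of the odd periods sum to $E+B$, and $2E+B=T-1-\ell$.

The revenue is the net energy sold in even periods. It is at most $E+B$, because that energy must be bought in odd periods. It is also at most $E+\bar s$, because at most $\bar s$ is sold in period $T$. The smaller bound is attained by using full power through period $T-2$, charging to $\min\{B,\bar s\}$, and then selling everything. So the route's value is

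$$E+\min\{B,\bar s\}=\frac{T-1-\ell+\bar s-|B-\bar s|}{2}=V_0+\frac\delta2\Big(y-\Big|y-\sum_ta_t\Big|\Big), \tag{4}$$

where $V_0=(T-\ell-\tau)/2$. This value exceeds $T/2-1/4$.

*Other routes.* Let $p_t$ be the price along a route, and put $p_{T+1}=0$. Summation by parts writes the revenue as $\sum_ts(t+1)(p_{t+1}-p_t)$. It is therefore at most $\bar s$ times the number of price rises. There are $T/2$ rises only for the sequence $0,1,\dots,0,1$, and this sequence occurs only on layered routes. Every other route earns at most $T/2-1$. Maximizing (4) proves the theorem. ∎

### Proof for Corollary 1

Take $A_t=\{jN^{t-2}:0\le j<N\}$ for $2\le t\le T-1$. Then $S=\{0,\dots,N^{T-2}-1\}$. At each half-integer $y$ between consecutive points of $S$, the derivative of $V$ with respect to $\bar s$ changes from 0 to 1. ∎

### Proof for Corollary 2

(a) Given a Subset Sum instance with $m$ items and target $U$, divide the items into an even number $k=T-2$ of groups. Let the sets $A_t$ list the subset sums of the groups, and let $M$ be the sum of all items. We may assume $U\le M$. At $y=U$, the value equals $V_1:=V_0+\delta U/2$ in a yes-instance and is at most $V_1-\delta/2$ otherwise. Groups with at most one item give a polynomial-time reduction.

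(b) Under ETH, there is $b_0>0$ such that Subset Sum with $m$ numbers of $O(m)$ bits has no $O(2^{b_0m})$ algorithm. This follows from the sparsification lemma [18] and the standard reduction from 3-SAT.

For fixed $T$, use groups of nearly equal size, so that $n=O(2^{m/k})$. The construction takes time $2^{2m/k}\mathrm{poly}(m)$. Since $T\le2k$, we have $n^{bT}=O(2^{2bm})$. Taking $b=b_0/3$ and $k>2/b_0$ proves the claim.

(c) Take the instance of (a). Add a depot at position $-1/2$ whose price is always 1. Add a preliminary period 0, and start the unit at the depot. Set

$$\kappa=\frac{V_1-\delta/4}{1/2+\ell},\qquad\text{so that}\qquad \frac\kappa2\ge\Big(\frac T2-\frac12\Big)(1-2\ell)\ge\frac T2-1.$$

Three kinds of route make no profit.

- A route that never leaves the depot sees no price rise.
- A route that leaves and returns pays at least $\kappa\ge T-2\ge T/2$ and earns at most $T/2$.
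- Any other route that is not layered in periods $1,\dots,T$ pays at least $\kappa/2$ and sees at most $T/2-1$ rises. Indeed, it either sees price 1 in period 1 or avoids the depot in all these periods.

On a layered route, buying in period 0 costs 1 per unit, so both revenue bounds used for (4) still hold. The travel cost is $V_1-\delta/4$. The best layered profit is therefore $\delta/4-(\delta/2)\operatorname{dist}(U,S)$, which is positive exactly in yes-instances.

(d) Take the instance of (a) with $y=U-1/4$. Raise the price of layer $T-1$ in period $T-1$ to $\zeta=\delta/16$. This changes each profit by at most $\zeta$.

In a yes-instance, (4) shows that before this change the layered routes with $\sum_ta_t=U$ beat all others by at least $\delta/4$. So only these routes can be optimal. On each of them, $B=\bar s+\delta/4$, and the revenue is

$$\zeta\sum_{\substack{t\le T-2\\ t\text{ odd}}}u(t)-(1-\zeta)\sum_{\substack{t\le T-2\\ t\text{ even}}}u(t)+(1-\zeta)s(T)-s(T+1).$$

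The operation used for (4) maximizes every term simultaneously, and it is the only one that does. Its power limits bind exactly in periods $1,\dots,T-2$, and its energy limits bind exactly in the last two. Thus yes-instances satisfy the promise.

Given a polynomial-time algorithm for promised instances, run it for its stated time bound. Accept exactly when it returns a layered route with $\sum_ta_t=U$. This decides Subset Sum. ∎
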